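\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\sd}{\sigma^\dag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Exact total variation recovery with a support Oracle in Electrical Impedance Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A support Oracle restricts a variational reconstruction to a predicted mask. We ask whether this changes what total variation (TV) minimization can recover in Electrical Impedance Tomography. We show that, with a correct mask, finitely many electrodes recover $C^3$ inclusions of arbitrary constant conductivities exactly, although the search runs over an infinite-dimensional set of functions of bounded variation. This holds for the nonlinear complete electrode model in any dimension $d\ge2$, with an $L^1$ error that is linear in the noise and in the volume of the false positives of the mask. For conductive inclusions, one scalar measurement per inclusion suffices, which is optimal. For resistive inclusions that statement fails, and a simple change of the penalty restores it. The Oracle cannot be dropped: without it, in the plane, no finite set of electrodes gives exact TV recovery unless the inclusions have $C^\infty$ boundary.
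\end{abstract}

\section{Introduction}

Compressed sensing (CS) rests on the fact that a structured unknown can be recovered exactly, by minimizing a convex penalty, from data that are too few to determine it \cite{CRT}. For images the usual penalty is the total variation, and the number $m$ of measurements in the standard guarantees grows with the gradient sparsity $s$ \cite{NW}. For a fixed piecewise constant object, $s$ tends to infinity as the mesh is refined.

In Electrical Impedance Tomography (EIT) the unknown is a conductivity $\sd$, and the data $\Lambda^\delta\in\R^m$ satisfy
\begin{equation}\label{eq:data}
\|\Lambda^\delta-\Phi(\sd)\|\le\delta
\end{equation}
for a nonlinear map $\Phi$. Lazzaro, Morigi and Ratti \cite{LMR} complement the penalty with an \emph{Oracle}, which predicts a mask $M$ outside of which $\sd$ equals the background. Their best results come from TV combined with the mask. For a single disk and exact data they reach relative errors of $5\times10^{-5}$, with a number of measurements that increases with $s$. Their error bounds do not account for this gain. The hypotheses are verified through injectivity of the Jacobian, which needs at least as many measurements as unknowns, and the bounds are the same for a perfect Oracle as for no Oracle.

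We therefore ask: \emph{does a correct mask make TV recovery exact, with a number of measurements that does not depend on the resolution?} We pose the question without a mesh, where $s$ is infinite. If $K_M$ denotes the set of conductivities allowed by the mask and $R$ the penalty, the noiseless problem is
\begin{equation}\label{eq:bp}
\min_{\sigma\in K_M}R(\sigma)\quad\text{subject to}\quad\Phi(\sigma)=\Phi(\sd).
\end{equation}
The set $K_M$ is infinite-dimensional, and the method is not told that $\sd$ is piecewise constant.

Our main results, Theorems \ref{thm:one} and \ref{thm:full}, give a positive answer. The first shows that $\ell$ conductive inclusions are recovered from exactly $\ell$ numbers, and that the same holds for arbitrary inclusions after a change of the penalty. The second treats plain TV and arbitrary inclusions, using all the data of a fixed finite electrode system. Corollary \ref{cor} gives linear error bounds for noisy data and imperfect masks. Propositions \ref{prop:no} and \ref{prop:res} show that neither the Oracle nor the sign condition can be removed.

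The idea is to find currents whose power density inside an inclusion is close to the surface measure of its boundary. Such a density is a dual certificate for the masked problem. Monotonicity inequalities then replace linearization, so no smallness of the contrast is needed.

Section \ref{sec:rel} reviews related works and Section \ref{sec:model} introduces the model. The recovery results are stated in Section \ref{sec:main}. Section \ref{sec:cert} constructs the currents and proves Theorem \ref{thm:one}. Section \ref{sec:neg} contains the negative results, and Section \ref{sec:end} concludes. Theorem \ref{thm:full} is proved in the Appendix.

\section{Related works}\label{sec:rel}

For conductivities in a known finite-dimensional class, sufficiently many measurements give local injectivity \cite{LR} and Lipschitz stability \cite{Har,AS}. Their number has recently been quantified in \cite{AAFS}. The closest result to ours is due to Zhu, Zhong and Harrach \cite{ZZH}. They recover the $\ell$ constant values on known separated inclusions by a semidefinite program, with an error linear in the noise. They allow Lipschitz shapes and a variable background, which we do not. On the other hand, their search space is $\ell$-dimensional, they use the whole measurement matrix, and the shapes are known exactly. Here the search space is infinite-dimensional, $\ell$ scalars suffice in Theorem \ref{thm:one}, and the mask may be wrong.

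Convergence of TV regularization in EIT is studied in \cite{Ron,FR}, and high accuracy for a known geometry is observed numerically in \cite{CMK}. Exact TV recovery in the continuum has been proved for particular \emph{linear} operators \cite{BV,HW}. The support stability theory of \cite{DDP}, also linear, assumes a source condition, and its authors describe identifiability as mostly open. We know of no earlier theorem on exact TV recovery in nonlinear EIT from finitely many measurements.

Several of our tools are classical. Calibrations of TV by vector fields are used in \cite{BCN}, and variational source conditions go back to \cite{HKPS}. Oscillating solutions concentrated at a surface come from boundary determination \cite{KV,Bro}. Their transport to an interior surface is in the spirit of localized potentials \cite{Geb}, which are combined with monotonicity in \cite{Har,ZZH}. Approximation of continuum data by electrodes is treated in \cite{Hyv}.

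\section{EIT forward and inverse models}\label{sec:model}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded smooth domain, let $\Omega_0\Subset\Omega$ be open, and let $0<c_0<1<c_1$. The background conductivity is normalized to $1$. For a measurable mask $M\subset\Omega_0$ we set
\[
\cA=\{\sigma\in BV(\Omega):\ c_0\le\sigma\le c_1,\ \sigma=1\text{ outside }\Omega_0\},\qquad
K_M=\{\sigma\in\cA:\ \sigma=1\text{ outside }M\}.
\]
We write $\TV(\sigma)=|D\sigma|(\Omega)$, $\|\cdot\|_q=\|\cdot\|_{L^q(\Omega)}$ and $f_\pm=\max(\pm f,0)$. Standard facts on $BV$ can be found in \cite{AFP}.

The electrodes $E_1,\dots,E_p$ are disjoint nonempty open subsets of $\partial\Omega$, with a fixed contact impedance $z>0$. The system is \emph{$\eta$-fine} if every ball of radius $\eta$ centered on $\partial\Omega$ contains an electrode. A \emph{current} is a vector $I\in\R^p$ with zero sum. In the complete electrode model \cite{SCI}, it generates the pair $(u,U)\in H^1(\Omega)\times\R^p$, unique up to a common constant, such that
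\[
\cB_\sigma((u,U),(v,V)):=\int_\Omega\sigma\nabla u\cdot\nabla v+\frac1z\sum_{i=1}^p\int_{E_i}(u-U_i)(v-V_i)=I\cdot V\qquad\forall(v,V).
\]
We normalize $U$ to have zero sum and write $\Lambda_\sigma I=U$. The map $\Lambda_\sigma$ is symmetric, and the absorbed power
\begin{equation}\label{eq:var}
I\cdot\Lambda_\sigma I=\max_{(v,V)}\big\{2I\cdot V-\cB_\sigma((v,V),(v,V))\big\}
\end{equation}
is convex in $\sigma$.

The exact conductivity has the form
\begin{equation}\label{eq:true}
\sd=1+\sum_{k=1}^\ell(b_k-1)\mathbf 1_{D_k},\qquad b\in[c_0,c_1]^\ell.
\end{equation}
Here the $D_k\Subset\Omega_0$ are domains with disjoint closures and connected $C^3$ boundaries. We put $D=\bigcup_kD_k$ and denote by $P_k$ the perimeter of $D_k$.

The electrodes are placed before the Oracle is consulted, so we let $D$ range over a family $\cD$. We assume that $\cD$ is \emph{compact}: every sequence in $\cD$ has a subsequence of the form $F_n(D)$, with $D\in\cD$ and diffeomorphisms $F_n\to\mathrm{id}$ in $C^3$. An example, modeled on the dataset of \cite{LMR}, is given by at most four disks with radii in $[0.15,0.25]$, separated from each other and from $\partial\Omega_0$ by a fixed margin. Unless otherwise stated, the constants $c,C>0$ depend only on $\Omega,\Omega_0,z,c_0,c_1,\cD$.

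We collect the known results that we need.

\begin{theorem}[from \cite{KSS,HU,LN,AG}]\label{thm:known}
\begin{enumerate}
\item Monotonicity. If $u$ is the potential of $I$ for $\sd$, $\sigma\in\cA$ and $\xi=\sigma-\sd$, then
\begin{equation}\label{eq:mono}
\int_\Omega\frac{\sd}{\sigma}\,\xi\,|\nabla u|^2\le I\cdot(\Lambda_{\sd}-\Lambda_\sigma)I\le\int_\Omega\xi\,|\nabla u|^2 .
\end{equation}
This remains true with any element of $\cA$ in place of $\sd$.
\item Transmission estimate. If $\dv(\sd\nabla r)=\dv F$ in $\Omega$, then
\[
\|\nabla r\|_{L^\infty(\Omega_0)}\le C\big(\|\nabla r\|_2+\|F\|_{C^{1/4}(D)}+\|F\|_{C^{1/4}(\Omega\setminus\overline D)}\big).
\]
\item Runge--Walsh theorem. A function harmonic near a compact set with connected complement is a uniform limit of harmonic polynomials on that set.
\end{enumerate}
\end{theorem}

By \eqref{eq:mono} and dominated convergence, $\sigma\mapsto\Lambda_\sigma$ is $L^1$-continuous on $\cA$.

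\section{Exact recovery in the Oracle-constrained model}\label{sec:main}

Both of our theorems establish the inequality
\begin{equation}\label{eq:vsc}
c\,\|\sigma-\sd\|_1\le R(\sigma)-R(\sd)+C\Big(\|\Phi(\sigma)-\Phi(\sd)\|+\|\sigma-1\|_{L^1(\Omega\setminus D)}\Big)\qquad\forall\sigma\in\cA .
\end{equation}
It implies at once that, for $M=D$, the conductivity $\sd$ is the unique solution of \eqref{eq:bp}.

Besides TV, we consider a penalty that measures conductivity above the background and resistivity below it:
\[
\TV_\Psi(\sigma)=\TV(\Psi(\sigma)),\qquad\Psi(x)=x-1\ \ (x\ge1),\qquad\Psi(x)=1-1/x\ \ (x\le1).
\]
Let $J=1$ if $d=2$, and $J=2$ if $d\ge3$.

\begin{theorem}[one measurement per inclusion]\label{thm:one}
There are $\eta_0,c,C>0$ with the following property. For every $\eta_0$-fine electrode system and every $D\in\cD$ there are currents $I^{k,j}$, independent of $b$, such that the $\ell$ measurements
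\begin{equation}\label{eq:meas}
\Phi_k(\sigma)=\sum_{j=1}^JI^{k,j}\cdot\Lambda_\sigma I^{k,j},\qquad k=1,\dots,\ell,
\end{equation}
satisfy \eqref{eq:vsc} in both of the following cases:
\begin{enumerate}
\item[(i)] $R=\TV$ and $b\in[1,c_1]^\ell$;
\item[(ii)] $R=\TV_\Psi$ and $b\in[c_0,c_1]^\ell$.
\end{enumerate}
In case (i), $\Phi(\sigma)-\Phi(\sd)$ can be replaced in \eqref{eq:vsc} by its componentwise positive part.
\end{theorem}

\begin{theorem}[plain TV, arbitrary inclusions]\label{thm:full}
There is $\eta_0>0$ such that, for every $\eta_0$-fine electrode system, \eqref{eq:vsc} holds with $R=\TV$ and $\Phi(\sigma)=\Lambda_\sigma$, for all $D\in\cD$ and all $b\in[c_0,c_1]^\ell$. Here $c$ and $C$ depend also on the electrodes.
\end{theorem}

We comment on these statements.
\begin{enumerate}
\item The count in Theorem \ref{thm:one} is optimal. By invariance of domain, fewer than $\ell$ continuous measurements cannot determine $b$.
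\item In case (i), $\sd$ is the unique solution of a \emph{convex} problem: minimize TV over $K_D$ subject to $\Phi_k(\sigma)\le\Phi_k(\sd)$ for $k=1,\dots,\ell$.
\item The currents in Theorem \ref{thm:one} depend on $D$, so they are chosen after the Oracle has answered. In Theorem \ref{thm:full} the acquisition is the same for all $D\in\cD$.
\end{enumerate}

We next consider the functional of \cite{LMR},
\[
\mathcal J^\delta_\lambda(\sigma)=\tfrac12\|\Phi(\sigma)-\Lambda^\delta\|^2+\tfrac{\lambda\rho}2\|\sigma\|_2^2+\lambda R(\sigma),
\]
which has a minimizer on $K_M$ by the direct method.

\begin{cor}\label{cor}
In the setting of either theorem, assume \eqref{eq:data} and $0\le\rho\le c/(2c_1)$, with $c$ from \eqref{eq:vsc}. Let $M\subset\Omega_0$ be any mask, and let $\sigma_\lambda^\delta$ minimize $\mathcal J_\lambda^\delta$ over a set $K\subset K_M$. For any $\sigma_K\in K$ put $\epsilon=\|\sigma_K-\sd\|_1+(R(\sigma_K)-R(\sd))_+$. Then, with $C$ depending also on the electrodes,
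\[
\|\sigma_\lambda^\delta-\sd\|_1\le C\Big(\frac{(\delta+\epsilon)^2}{\lambda}+\lambda+|M\setminus D|\Big).
\]
In particular, if $K=K_M$, $M\supset D$ and $\lambda\sim\delta$, the error is at most $C(\delta+|M\setminus D|)$.
\end{cor}

\begin{proof}
By \eqref{eq:mono} and the boundedness of $\nabla u$ on $\Omega_0$ (Theorem \ref{thm:known}, or \eqref{eq:dens} below), we have $\|\Phi(\sigma_K)-\Lambda^\delta\|\le\delta+C\epsilon$. Let $\xi=\sigma_\lambda^\delta-\sd$ and $r=\|\Phi(\sigma^\delta_\lambda)-\Lambda^\delta\|$. Comparison with $\sigma_K$ gives
\[
\tfrac12r^2+\lambda\big(R(\sigma_\lambda^\delta)-R(\sd)\big)\le\tfrac12(\delta+C\epsilon)^2+\lambda\epsilon+\lambda\rho c_1(\epsilon+\|\xi\|_1).
\]
Inserting \eqref{eq:vsc} and using $\rho c_1\le c/2$, we get
\[
\tfrac c2\lambda\|\xi\|_1\le\tfrac12(\delta+C\epsilon)^2+C\lambda\big(\delta+\epsilon+|M\setminus D|\big)+C\lambda r-\tfrac12r^2 .
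\]
The last two terms add up to at most $C^2\lambda^2/2$, and $\lambda(\delta+\epsilon)\le(\delta+\epsilon)^2+\lambda^2$.
\end{proof}

The quantity $\epsilon$ accounts for false negatives of the mask, or for a finite element restriction of $K_M$. No source condition or injectivity is assumed.

\begin{rem}
Both terms of $\delta+|M\setminus D|$ have the optimal order. For the first, perturb $b$ by a small multiple of $\delta$. For the second, a standard argument applies. Let all $b_k\ne1$, and take smooth fields $V_0,\dots,V_m$ with $|V_i|\le1$ and disjoint supports, none of them everywhere tangent to $\partial D$. For small $\tau$ and $x\in S^m$, the sets $D_x=(\mathrm{id}+\tau\sum_ix_iV_i)(D)$ lie in the $\tau$-neighborhood $M$ of $D$, and $|M\setminus D_x|\le C\tau\le C'|D_x\triangle D_{-x}|$. By the Borsuk--Ulam theorem, $D_x$ and $D_{-x}$ give the same $m$ measurements for some $x$. Hence no method does better on a family containing these sets.
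\end{rem}

\section{Boundary-layer currents and dual certificates}\label{sec:cert}

Fix $D\in\cD$ and $k$. Let $\Gamma=\partial D_k$, let $\nu$ be its outer normal, and let $t$ be the signed distance to $\Gamma$, positive in $D_k$. By compactness of $\cD$ there is $t_0>0$ such that the tubes $\{|t|<3t_0\}$ of the different inclusions are disjoint, lie in $\Omega_0$, and carry $C^2$ normal coordinates $(y,t)$, $y\in\Gamma$, with uniform bounds. The domains $\{t>\tau\}$, $0\le\tau\le t_0$, have uniform Poincar\'e and Sobolev constants. The sets $O_k=\{t>-t_0\}$ are disjoint. Functions on $\Gamma$ are extended to be constant along normals.

We choose phases $\phi_j\in C^3(\Gamma;\R/2\pi\mathbb Z)$ and amplitudes $A_j\in C^2(\Gamma)$, $1\le j\le J$, such that
\[
\sum_jA_j^2=1,\qquad\kappa_j:=|\nabla_\Gamma\phi_j|\ge c\quad\text{on }\operatorname{supp}A_j .
\]
For $d=2$, let $A_1=1$ and let $\phi_1$ be arclength times $2\pi/P_k$. For $d\ge3$, let $\phi_j=x_j$ and let $A_j$ be a smooth function of $\nu$ vanishing where $\nu$ is nearly parallel to the $j$-th axis, $j=1,2$.

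Let $\chi\in C_c^\infty(-t_0,t_0)$ be even, nonincreasing on $[0,t_0)$, and equal to $1$ on $[0,t_0/2]$. For a large integer $N$ define, in $D_k$,
\[
q_N=\chi(t)^2\sum_jA_j^2e^{-2N\kappa_jt},\qquad\mu_N=-\partial_tq_N,
\]
and put $\mu_N=0$ outside $D_k$. In $D_k$ we have
\begin{equation}\label{eq:q}
cNq_N\le\mu_N\le CNe^{-cNt},\qquad1-q_N\ge ct,\qquad\int_0^\tau\mu_N(y,t)\,dt=1-q_N(y,\tau).
\end{equation}
Thus $\mu_N\,dx$ approximates the surface measure of $\Gamma$. We shall realize it as a power density.

\begin{lem}\label{lem:el}
Let $H$ be a harmonic polynomial and $\epsilon>0$. Every sufficiently fine electrode system has a current whose potential $u_0$ for $\sigma\equiv1$ satisfies $\|\nabla(u_0-H)\|_{C^{1/4}(\Omega_0)}\le\epsilon$.
\end{lem}

\begin{proof}
Take $\Omega_0\Subset\Omega_1\Subset\Omega$. By interior estimates it suffices to approximate $\nabla H$ in $L^2(\Omega_1)^d$. Let $f$ be a unit vector of this space orthogonal to the gradients of all background potentials. We show that $|\int f\cdot\nabla H|\le C_H\eta^{1/2}$ for small $\eta$.

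Let $(v,V)$ solve $\cB_1((v,V),(v',V'))=\int f\cdot\nabla v'$ for all $(v',V')$, so that $\|\nabla v\|_2\le1$. Orthogonality gives $I\cdot V=0$ for every current, and we may take $V=0$. Testing with $(0,V')$ shows that $v$ has zero mean on every electrode. Near $\partial\Omega$ the function $v$ is harmonic, with Neumann datum $-v/z$ on the electrodes and $0$ elsewhere. The $W^{1,q}$ estimates for the Neumann problem show, by iteration, that $v$ is bounded there, and that $[v]_{C^{1/2}(\partial\Omega)}\le C(1+\|v\|_{L^\infty(\partial\Omega)})$. Since the system is $\eta$-fine, $\|v\|_{L^\infty(\partial\Omega)}\le\eta^{1/2}[v]_{C^{1/2}(\partial\Omega)}$. Hence $\|v\|_{L^\infty(\partial\Omega)}\le C\eta^{1/2}$ for small $\eta$. The claim follows by testing with $(H,0)$:
\[
\int f\cdot\nabla H=\int_{\partial\Omega}v\,\partial_\nu H+\frac1z\sum_i\int_{E_i}vH .\qedhere
\]
\end{proof}

In the next statement $\psi\equiv1$, except for one use in the Appendix.

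\begin{prop}\label{prop:cur}
Fix $\psi\in C^\infty(\R^d)$, on which the constants may depend. For every large $N$ there are $\eta_N,C_N>0$ with the following property. For every $\eta_N$-fine system, every $D\in\cD$ and every $k$, there are currents $I^{k,j}$, independent of $b$, whose potentials $u^{k,j}$ for $\sd$ satisfy, with $e_k=\sum_j|\nabla u^{k,j}|^2$,
\begin{equation}\label{eq:dens}
\Big|\Big(\frac{1+b_k}2\Big)^2e_k-\psi(y)^2\mu_N\Big|\le CN^{-1/4}(\mu_N+1)\ \text{ in }D,\qquad e_k\le C_N\ \text{ in }\Omega_0 .
\end{equation}
\end{prop}

\begin{proof}
We fix $j$ and omit it.

\emph{An almost harmonic function.} Define a $C^2$ function, supported in the tube of $\Gamma$, by
\[
W=N^{-1/2}\operatorname{Re}\big(ae^{N\Theta}\big),\qquad a=\chi(t)\psi(y)A\sqrt{2/\kappa},\qquad\Theta=i\phi-\kappa t .
\]
We have $\nabla\Theta=i\nabla\phi-\kappa\nabla t+O(|t|)$, where $\nabla\phi\perp\nabla t$ and $|\nabla\phi|=\kappa+O(|t|)$. Hence $\nabla\Theta\cdot\nabla\Theta=O(|t|)$, and $|\operatorname{Re}(e^{iN\phi}\nabla\Theta)|=\kappa+O(|t|)$. Differentiating $W$ therefore gives
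\begin{align}
|\nabla W|&=\chi\,|\psi A|\sqrt{2N\kappa}\,e^{-N\kappa t}+O(N^{-1/2})&&\text{for }t\ge0,\label{eq:W}\\
|\Delta W|&\le CN^{1/2}e^{-cN|t|}&&\text{for }t\ge-1/N.\notag
\end{align}

Suppose $g$ is supported in $\{|t|\le t_0\}$ and $|g|\le CN^{1/2}e^{-cN|t|}$. Its Newtonian potential $G_g$, with $\Delta G_g=g$, satisfies
\begin{equation}\label{eq:newt}
\|\nabla G_g\|_{C^{1/4}(\R^d)}\le C\sup_x\int\frac{|g(x')|\,dx'}{|x-x'|^{d-3/4}}\le CN^{-1/4}.
\end{equation}
The last bound follows by summing $\int_{B(x,r)}|g|\le CN^{1/2}\min(r^d,r^{d-1}/N)$ over dyadic radii.

\emph{Choice of the current.} For $g=\mathbf 1_{\{t>-1/N\}}\Delta W$, the function $W-G_g$ is harmonic in the $1/N$-neighborhood of $D$. The Runge--Walsh theorem, interior estimates and \eqref{eq:newt} give a harmonic polynomial $H$ with $\|\nabla(H-W)\|_{C^{1/4}}\le CN^{-1/4}$ on the $1/(2N)$-neighborhood of $D$. Lemma \ref{lem:el} then provides a current $I$ whose background potential satisfies
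\begin{equation}\label{eq:u0}
\|\nabla(u_0-W)\|_{C^{1/4}(D)}\le CN^{-1/4},\qquad\|\nabla u_0\|_{L^\infty(\Omega_0)}\le C_N .
\end{equation}
This choice does not involve $b$.

To see that it is uniform over $\cD$, let $F_n(D)\to D$, with converging origins of arclength if $d=2$. For fixed $N$, the corresponding functions $W_n$ are bounded in $C^2$ and converge uniformly to $W$, hence in $C^{1,1/4}$. So the same $H$ serves for all large $n$. By compactness, $\eta_N$ and $C_N$ can be chosen independently of $D$.

\emph{The potential for $\sd$.} Let $(u,U)$ and $(u_0,U_0)$ be generated by $I$ for $\sd$ and for $1$. Put
\[
w(y,t)=W(y,|t|),\qquad\theta=\frac{1-b_k}{1+b_k},\qquad r=u-u_0-\theta w .
\]
Since $b_k-1+\theta b_k=-\theta$, the weak formulations give
\begin{equation}\label{eq:r}
\cB_{\sd}((r,U-U_0),(v,V))=-\int_D(\sd-1)\nabla(u_0-W)\cdot\nabla v+\theta\int_\Omega\operatorname{sign}(t)\nabla w\cdot\nabla v .
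\end{equation}
As $w$ is even in $t$, the normal component of $\operatorname{sign}(t)\nabla w$ is continuous across $\Gamma$. The divergence of this field is thus the function $g=\operatorname{sign}(t)\Delta w$, computed on each side. It obeys $|g|\le CN^{1/2}e^{-cN|t|}$, by the calculation above with $\Theta=i\phi\mp\kappa t$.

The last integral in \eqref{eq:r} equals $\int\nabla G_g\cdot\nabla(\chi_0v)$, where $\chi_0\in C_c^\infty(\Omega)$ equals $1$ on $\Omega_0$. It does not change when a constant is added to $v$. By \eqref{eq:newt}, \eqref{eq:u0} and Poincar\'e's inequality, the right-hand side of \eqref{eq:r} is at most $CN^{-1/4}\|\nabla v\|_2$. Hence $\|\nabla r\|_2\le CN^{-1/4}$. Moreover,
\[
\dv(\sd\nabla r)=\dv\big(\theta\nabla G_g-(\sd-1)\nabla(u_0-W)\big),
\]
so the transmission estimate gives $|\nabla r|\le CN^{-1/4}$ in $\Omega_0$.

In $D$ we have $w=W$, and therefore $\nabla u=\frac2{1+b_k}\nabla W+O(N^{-1/4})$. We square, use \eqref{eq:W} and sum over $j$. Since $\mu_N=\chi^2\sum_j2N\kappa_jA_j^2e^{-2N\kappa_jt}+O(e^{-cN})$, this gives the first bound in \eqref{eq:dens}. The second follows from $u=u_0+\theta w+r$.
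\end{proof}

Take $\psi\equiv1$ and rescale $e_k$ to a weight $\omega_k$ with $\int_{D_k}\omega_k=P_k$. Since $\int_{D_k}\mu_N=P_k+O(1/N)$, the scaling factor is $(1+b_k)^2/4+O(N^{-1/4})$, and
\begin{equation}\label{eq:om}
|\omega_k-\mu_N|\le CN^{-1/4}(\mu_N+1)\quad\text{in }D .
\end{equation}
In particular, $\omega_k\le CN^{-1/4}$ on the other inclusions. Define $\Phi$ by \eqref{eq:meas}. For $\xi=\sigma-\sd$, the inequalities \eqref{eq:mono} yield
\begin{equation}\label{eq:two}
-\int_{D_k}\xi\,\omega_k\le Z,\qquad\int_{D_k}\frac{b_k}\sigma\,\xi\,\omega_k\le Z,
\end{equation}
where
\[
Z=CN^{-1/4}\|\xi\|_1+C_N\big(\|\Phi(\sigma)-\Phi(\sd)\|+\|\sigma-1\|_{L^1(\Omega\setminus D)}\big).
\]
The first inequality in \eqref{eq:two} needs only the positive part of $\Phi(\sigma)-\Phi(\sd)$.

The next result says that $\omega_k$ is a dual certificate. It is essential that its constants do not depend on $N$.

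\begin{prop}\label{prop:cert}
For all large $N$, all $f\in BV(\Omega)$ and all $a\in\R$,
\begin{equation}\label{eq:key}
|Df|(O_k)-aP_k\ge c\|f-a\|_{L^1(D_k)}-2\Big(\int_{D_k}(a-f)\,\omega_k\Big)_+-C\|f\|_{L^1(O_k\setminus D_k)} .
\end{equation}
\end{prop}

\begin{proof}
Let $\zeta=-q_N\nabla t$ in $D_k$ and $\zeta=-\chi(t)^2\nabla t$ outside. This field is Lipschitz and compactly supported in $O_k$, with $|\zeta|\le1$ and $\zeta=\nu$ on $\Gamma$. In particular $\int_{D_k}\dv\zeta=P_k$. From $\int f\dv\zeta\le\int|\zeta|\,d|Df|$ we obtain
\begin{equation}\label{eq:cal}
|Df|(O_k)\ge\int_{D_k}f\dv\zeta+Q-C\|f\|_{L^1(O_k\setminus D_k)},\qquad Q:=\int_{D_k}(1-q_N)\,d|Df| .
\end{equation}

Let $\beta$ be the mean of $f$ on $\{t>t_0\}$. We claim that
\begin{equation}\label{eq:hardy}
\int_{D_k}|f-\beta|(\mu_N+1)\le CQ .
\end{equation}
By strict approximation we may assume that $f$ is smooth in $D_k$. On $\{t>t_0\}$ we have $q_N=\mu_N=0$, and Poincar\'e's inequality applies. For $0<t<t_0<t'<2t_0$,
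\[
|f(y,t)-\beta|\le|f(y,t')-\beta|+\int_t^{2t_0}|\nabla f(y,\tau)|\,d\tau .
\]
Multiply by $\mu_N(y,t)+1$, integrate in $t$ and $y$, and average in $t'$. The first term is again controlled by Poincar\'e's inequality. In the second, $|\nabla f(y,\tau)|$ receives a weight at most $1-q_N(y,\tau)+\tau\le C(1-q_N(y,\tau))$, by \eqref{eq:q}. This proves \eqref{eq:hardy}.

In $D_k$ we have $\dv\zeta=\mu_N-q_N\Delta t$. Thus $|\dv\zeta-\omega_k|\le CN^{-1/4}(\mu_N+1)$, by \eqref{eq:q} and \eqref{eq:om}. This difference has zero integral over $D_k$, so for large $N$
\[
\Big|\int_{D_k}f(\dv\zeta-\omega_k)\Big|=\Big|\int_{D_k}(f-\beta)(\dv\zeta-\omega_k)\Big|\le Q/2 .
\]
With $S=\int_{D_k}(f-a)\omega_k$, inequality \eqref{eq:cal} becomes
\[
|Df|(O_k)-aP_k\ge|S|-2S_-+Q/2-C\|f\|_{L^1(O_k\setminus D_k)} .
\]
Finally, \eqref{eq:hardy} gives $P_k|\beta-a|\le|S|+CQ$, and hence $\|f-a\|_{L^1(D_k)}\le C(|S|+Q)$.
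\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
In case (i), read $\Psi(x)=x-1$ for all $x$. Fix $k$ and let $a=|\Psi(b_k)|$.

If $b_k\ge1$, put $f=\Psi(\sigma)$. Then $f_+\ge\sigma-1$, so $a-f_+\le-\xi$ in $D_k$. If $b_k<1$, which occurs only in case (ii), put $f=-\Psi(\sigma)$. Then $f_+\ge1/\sigma-1$, so $a-f_+\le\xi/(b_k\sigma)$ in $D_k$. The first or the second inequality of \eqref{eq:two}, respectively, gives $\int_{D_k}(a-f_+)\omega_k\le CZ$.

Apply \eqref{eq:key} to $(f_+,a)$ and to $(f_-,0)$, and add the results. Since $|Df|=|Df_+|+|Df_-|$ by the coarea formula, and $\Psi$ is bi-Lipschitz on $[c_0,c_1]$,
\[
|D\Psi(\sigma)|(O_k)-|\Psi(b_k)|P_k\ge c\|\xi\|_{L^1(D_k)}-CZ .
\]
Summing over $k$ gives $R(\sigma)-R(\sd)\ge c\|\xi\|_1-CZ$, with $c,C$ independent of $N$. We fix $N$ so large that the term $CN^{-1/4}\|\xi\|_1$ in $Z$ is absorbed, and take $\eta_0=\eta_N$. Case (i) used only the first inequality of \eqref{eq:two}, which proves the last assertion.
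\end{proof}

\section{Limits of exact recovery}\label{sec:neg}

We first show that exactness is due to the Oracle. The following result applies in particular to $M=\Omega_0$, that is, when no Oracle is used.

\begin{prop}\label{prop:no}
Let $d=2$, let the electrodes be arbitrary, and take $R=\TV$ and $\Phi(\sigma)=\Lambda_\sigma$. Suppose that $M$ contains $D$ and a neighborhood of a point $x_0\in\partial D_k$, where $b_k\ne1$. If $\sd$ solves \eqref{eq:bp}, then $\partial D_k$ is $C^\infty$ near $x_0$.
\end{prop}

\begin{proof}
Choose disjoint disks $B,B'\subset M$, where $B$ is centered at $x_0$ and meets no other inclusion, and $B'\cap\overline D=\emptyset$. Let $u_1,\dots,u_{p-1}$ be the potentials for $\sd$ of a basis of currents $I_1,\dots,I_{p-1}$.

We claim that the holomorphic functions $\partial u_i$, where $\partial=\frac12(\partial_1-i\partial_2)$, are linearly independent over $\mathbb C$ in $B'$. A linear relation gives real potentials $u,v$ such that $u-iv$ is holomorphic in $B'$, hence in the connected set $\Omega\setminus\overline D$. Let $\tilde u,\tilde v$ be the harmonic conjugates of $u,v$ in the simply connected domain $D_k$. By the Cauchy--Riemann equations and the transmission conditions, $v+b_k\tilde u$ and $u-b_k\tilde v$ are constant on $\partial D_k$, hence in $D_k$. Thus $|\nabla v|=b_k|\nabla u|=b_k^2|\nabla v|$ in $D_k$, and both gradients vanish there. By unique continuation they vanish in $\Omega\setminus\overline D$. The currents of $u$ and $v$ are then zero, which proves the claim.

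It follows that the products $\partial u_i\,\overline{\partial u_j}$ are linearly independent in $B'$, and so are the functions $\nabla u_i\cdot\nabla u_j$, $i\le j$. The derivative of $I_i\cdot\Lambda_\sigma I_j$ at $\sd$ in a direction $h$ is $-\int h\nabla u_i\cdot\nabla u_j$. Hence the derivative of $\Lambda_\sigma$ maps some finite-dimensional space $\mathcal S\subset C_c^\infty(B')$ isomorphically onto the symmetric forms on currents.

For $V\in C_c^\infty(B;\R^2)$ and small $(\tau,h)\in\R\times\mathcal S$, the conductivity $\sigma_{\tau,h}=\sd\circ(\mathrm{id}+\tau V)^{-1}+h$ belongs to $K_M$. A change of variables shows that its data depend smoothly on $(\tau,h)$. The usual shape derivative \cite{HR}, whose computation is local, is
\[
\partial_\tau\big(I_i\cdot\Lambda_{\sigma_{\tau,0}}I_j\big)\big|_{\tau=0}=(1-b_k)\int_{\partial D_k}g_{ij}\,V\cdot\nu,\qquad g_{ij}=\nabla u_i^{\rm in}\cdot\nabla u_j^{\rm out}.
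\]
If all these integrals vanish, the implicit function theorem gives $h(\tau)=O(\tau^2)$ such that $\sigma_{\tau,h(\tau)}$ has the same data as $\sd$. Writing $\varkappa$ for the curvature,
\[
\TV(\sigma_{\tau,h(\tau)})=\TV(\sd)+\tau|b_k-1|\int_{\partial D_k}\varkappa\,V\cdot\nu+O(\tau^2).
\]
By minimality the last integral vanishes too. So $\varkappa$ is a linear combination of the $g_{ij}$ on $\partial D_k\cap B$.

If this arc is of class $C^{n,1/2}$ with $n\ge2$, Schauder theory for transmission problems gives $g_{ij}\in C^{n-1,1/2}$ locally. The arc is then of class $C^{n+1,1/2}$, and induction concludes the proof.
\end{proof}

An inclusion that is $C^3$ but not $C^\infty$ is thus recovered exactly by every sufficiently fine electrode system with the Oracle, and by no finite system without it.

We next show that the sign condition in Theorem \ref{thm:one}(i) is needed.

\begin{prop}\label{prop:res}
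For every $b\in(c_0,1)$ there is a single smooth inclusion $D$ with the following property. For any electrodes and any scalar measurement $\Phi(\sigma)=\sum_jI^j\cdot\Lambda_\sigma I^j$, the conductivity $\sd=1+(b-1)\mathbf 1_D$ does not solve \eqref{eq:bp} with $R=\TV$ and $M=D$.
\end{prop}

\begin{proof}
Form $D$ by joining two fixed congruent balls $B_1,B_2$ with a thin symmetric neck. We arrange that $\partial B_i\subset\partial D$, apart from a cap of area $\epsilon$ lying in $D$, and that the perimeter $P$ of $D$ stays bounded as $\epsilon\to0$. Put $L=B_1\cup B_2$. The constants below depend neither on $\epsilon$ nor on the measurement.

Suppose that $\sd$ solves \eqref{eq:bp}. Then
\begin{equation}\label{eq:imp}
\sigma\in K_D,\quad\Phi(\sigma)\ge\Phi(\sd)\quad\Longrightarrow\quad\TV(\sigma)\ge\TV(\sd).
\end{equation}
Indeed, $\Phi(1)\le\Phi(\sd)$, so some point of the segment from $1$ to $\sigma$ is feasible. Let $u_j$ be the potentials of $I^j$ for $\sd$, and put $e(F)=\sum_j\int_F|\nabla u_j|^2$. If $e(D)=0$, then $\sigma\equiv1$ is feasible by \eqref{eq:mono}, a contradiction. We may thus assume $e(D)=1$.

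For small $\tau>0$, the perturbation $\tau(\mathbf 1_L-e(L)\mathbf 1_D)$ does not decrease $\Phi$, by \eqref{eq:mono}. It changes TV by $\tau(e(L)P-|\partial L|+4\epsilon)$. Hence \eqref{eq:imp} gives $e(L)\ge c$ for small $\epsilon$.

Now let $\xi=\xi_0+\theta\mathbf 1_D$ with $\theta>0$ and $\xi_0=\pm\tau(\mathbf 1_{B_1}-\mathbf 1_{B_2})$. Choose the sign so that $\sum_j\int\xi_0|\nabla u_j|^2\le0$. Extension from the two balls gives $v_j\in H_0^1(\Omega)$ with $\nabla v_j=-\xi_0\nabla u_j$ on $L$ and $\sum_j\|\nabla v_j\|_2^2\le C\tau^2$. Using $u_j+\alpha v_j$, $0<\alpha\le1$, in \eqref{eq:var}, we get
\begin{align*}
\Phi(\sd+\xi)-\Phi(\sd)&\ge-\sum_j\int_\Omega\Big(\xi|\nabla u_j|^2+2\alpha\xi\nabla u_j\cdot\nabla v_j+c_1\alpha^2|\nabla v_j|^2\Big)\\
&\ge2\alpha\tau^2e(L)-C\alpha^2\tau^2-C\theta .
\end{align*}
This is nonnegative for a small fixed $\alpha$ and $\theta=c'\tau^2$ with $c'$ small. Fix $\tau$ so that $\sd+\xi$ takes values in $[c_0,1]$. The total variation changes by $2\tau\epsilon-\theta P$, which is negative for small $\epsilon$. This contradicts \eqref{eq:imp}.
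\end{proof}

\section{Conclusions}\label{sec:end}

A correct support mask turns TV regularization for EIT into an exact method with finitely many measurements and a linear error bound. With currents adapted to the mask, and with the penalty $\TV_\Psi$ if some inclusions are resistive, the number of measurements equals the number of inclusions. The gradient sparsity plays no role.

The results have limitations. They concern minimizers and the isotropic total variation, not the iterates or the edge-weighted mesh penalty used in \cite{LMR}. The threshold $\eta_0$, the size of the currents and the constant $C$ come from Runge approximation and compactness; they are not explicit and may be large. Explicit bounds, inclusions with corners, and the least number of measurements for plain TV with resistive inclusions are left open.

\appendix
\section{Appendix}

\noindent\textbf{Proof of Theorem \ref{thm:full}.}
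Write
\[
\xi=\sigma-\sd,\qquad X=\TV(\sigma)-\TV(\sd),\qquad\cE=\|\Lambda_\sigma-\Lambda_{\sd}\|+\|\sigma-1\|_{L^1(\Omega\setminus D)} .
\]
Constants denoted by $C'$ may depend on the electrodes and on the frequencies chosen below. For fixed electrodes and $N$, the currents of Proposition \ref{prop:cur} are bounded uniformly over $\cD$. This follows from \eqref{eq:u0}, because the linear map $I\mapsto\nabla u_0|_{\Omega_0}$ is injective. Hence $Z\le CN^{-1/4}\|\xi\|_1+C'\cE$ in \eqref{eq:two}.

For each $k$ put $a_k=|b_k-1|$. Let $f_k=\sigma-1$ if $b_k\ge1$, and $f_k=1-\sigma$ otherwise. Then $f_k-a_k=\pm\xi$ in $D_k$, and $|f_k|=|\xi|$ in $O_k\setminus D_k$.

\medskip\noindent\emph{Step 1: an estimate with a quadratic remainder.}
In $D_k$ we have $\xi=b_k\xi/\sigma+\xi^2/\sigma$. So \eqref{eq:two} gives $|\int_{D_k}\xi\omega_k|\le Z+C_N\|\xi\|_{L^2(D)}^2$. We apply \eqref{eq:key} to $(f_k,a_k)$, sum over $k$, and fix $N$ large. This yields
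\begin{equation}\label{eq:s1}
c_2\|\xi\|_1\le X+C_2\|\xi\|_{L^2(D)}^2+C'\cE,
\end{equation}
with $c_2,C_2$ independent of the electrodes. The remainder is not yet of higher order: it is comparable to $\|\xi\|_1$ when $\xi$ is the indicator function of a small set.

\medskip\noindent\emph{Step 2: absorbing the remainder near $\sd$.}
For the $N$ just fixed, $\dv\zeta$ is bounded. Apply \eqref{eq:cal} to $f_k$ and use \eqref{eq:q}:
\[
|Df_k|(O_k)-a_kP_k\ge c\int_{D_k}t\,d|D\xi|-C\|\xi\|_1 .
\]
Let $v_k=(f_k-a_k)_+$, so that $|Df_k|=|D\min(f_k,a_k)|+|Dv_k|$. Applying \eqref{eq:cal} to $\min(f_k,a_k)$ gives
\[
|Df_k|(O_k)-a_kP_k\ge|Dv_k|(O_k)-C\|\xi\|_1 .
\]
We average the two inequalities and sum over $k$. For a suitable $C_3$,
\begin{equation}\label{eq:Y}
Y:=X+C_3\|\xi\|_1\ge c\Big(\|\xi\|_1+\sum_k|Dv_k|(O_k)+\sum_k\int_{D_k}t\,d|D\xi|\Big).
\end{equation}

Now take a second frequency $N'$, with weights $\omega_k'$. In the rest of this step, $C$ does not depend on $N'$. Inequality \eqref{eq:key}, with $f=v_k$ and $a=P_k^{-1}\int_{D_k}v_k\omega_k'$, gives
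\[
\int_{D_k}v_k\,\omega_k'\le|Dv_k|(O_k)+C\|\xi\|_1\le CY .
\]
In $D_k$ the function $v_k$ is either $\xi_+$ or $\xi_-$. By \eqref{eq:two} at frequency $N'$, each of the integrals $\int_{D_k}\xi_\pm\omega_k'$ is at most $C$ times the other, plus $CY+C'\cE$. Therefore
\[
\int_{D_k}|\xi|\,\omega_k'\le CY+C'\cE .
\]
On the layer $\{0<t<1/N'\}$ we have $\omega_k'\ge cN'$, by \eqref{eq:om}. As $\xi$ is bounded, the integral of $\xi^2$ over this layer is at most $CY/N'+C'\cE$. On $\{t>1/N'\}$, the Sobolev inequality and \eqref{eq:Y} bound the $L^{d/(d-1)}$ norm of $\xi$ by $CN'Y$. Since $\|\xi\|_d\le C\|\xi\|_1^{1/d}$, H\"older's inequality gives
\[
\|\xi\|_{L^2(D)}^2\le C\Big(\frac1{N'}+N'\|\xi\|_1^{1/d}\Big)Y+C'\cE .
\]
Let $\vartheta=c_2/(2C_3)$. We choose $N'$, and then $r_0>0$, so that $C_2\|\xi\|_{L^2(D)}^2\le\vartheta Y+C'\cE$ whenever $\|\xi\|_1\le r_0$. For such $\xi$, \eqref{eq:s1} becomes
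\[
\tfrac12c_2\|\xi\|_1\le(1+\vartheta)X+C'\cE,
\]
which is \eqref{eq:vsc}. The radius $r_0$ is the same for all $\min(\eta_N,\eta_{N'})$-fine systems.

\medskip\noindent\emph{Step 3: no distant competitor.}
We claim that, for all sufficiently fine systems, no triple $(D,b,\sigma)$ satisfies $\cE=0$, $X\le0$ and $\|\xi\|_1\ge r_0$.

Otherwise there are such triples for $\eta_n$-fine systems with $\eta_n\to0$. By compactness of $\cD$ and compactness in $BV$, a subsequence converges to a triple $(D,b,\sigma)$, the conductivities converging in $L^1$. The limit satisfies $\sigma\in K_D$, $\TV(\sigma)\le\TV(\sd)$ and $\|\xi\|_1\ge r_0$.

Fix $k$, a smooth $\psi$ and a large frequency $N''$. Proposition \ref{prop:cur} applies for large $n$, and the middle term of \eqref{eq:mono} vanishes. Letting $n\to\infty$, we find
\[
\int_{D_k}\xi\,\psi(y)^2\mu_{N''}\ge-C_\psi(N'')^{-1/4},\qquad\int_{D_k}\frac\xi\sigma\,\psi(y)^2\mu_{N''}\le C_\psi(N'')^{-1/4}.
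\]
The slices $\sigma(\cdot,t)$ converge in $L^1(\partial D_k)$ to the inner trace $\sigma^{\rm in}$ as $t\to0^+$, outside a null set of values of $t$. By \eqref{eq:q}, letting $N''\to\infty$ gives
\[
\int_{\partial D_k}\psi^2(\sigma^{\rm in}-b_k)\ge0\ge\int_{\partial D_k}\psi^2\,\frac{\sigma^{\rm in}-b_k}{\sigma^{\rm in}} .
\]
Since $\psi$ is arbitrary, $\sigma^{\rm in}=b_k$ almost everywhere on $\partial D_k$. Hence $\TV(\sigma)=\TV(\sd)+|D\sigma|(D)$. So $\sigma$ is constant on each $D_k$ and equals $\sd$, a contradiction.

\medskip\noindent\emph{Step 4: conclusion.}
Fix a system fine enough for Steps 1--3. The triples with $\|\xi\|_1\ge r_0$ and $X\le1$ form a sequentially compact set, on which $X$ is lower semicontinuous and $\cE$ is continuous. By Step 3 there is $c_3\in(0,1]$ such that $\max(X,\cE)\ge c_3$ whenever $\|\xi\|_1\ge r_0$. Since $X\ge-\TV(\sd)\ge-C$, it follows that $X+C'\cE\ge c_3$ for such $\xi$, if $C'$ is large. As $\|\xi\|_1\le c_1|\Omega_0|$, inequality \eqref{eq:vsc} holds in this range as well, after decreasing $c$. \qed

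\end{document}
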